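\documentclass[11pt,reqno]{amsart}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,algorithm,algpseudocode,hyperref}
\numberwithin{equation}{section}
\numberwithin{algorithm}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\M}{\mathcal M}
\newcommand{\bs}{\mathbf s}
\newcommand{\sens}{\operatorname{sens}}

\begin{document}

\title[Infinite-horizon approximation via recurrent networks]{Infinite-Horizon Approximation via Recurrent Networks:\\ Nested Resets and the Polynomial Sensitivity Threshold}
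\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask which dynamical systems a single finite recurrent network can follow, to a prescribed accuracy, for all time. Existing universality theorems require the target to forget its past or to settle on an attractor, and they exclude even the frictionless pendulum. We show that the dividing line is polynomial growth of the sensitivity to initial conditions. Every smooth autonomous system with a bounded reachable set and polynomially bounded sensitivity is approximated, uniformly in time and in the initial condition, by a finite ReLU recurrent network or, in continuous time, by a ReLU neural ODE with hidden state. This covers integrable Hamiltonian systems, KAM tori and some mixing flows. The construction nests restarted time windows, so that the network supplies its own resets at a bounded cost per step. Conversely, every superpolynomial growth bound admits a smooth flow that no finite network follows forever on any set of initial conditions of positive measure. The hypotheses of smoothness and autonomy cannot be dropped.
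\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

\subsection{Problem statement and motivation}
A recurrent model has finitely many weights, but it can be run for an unlimited time. We consider the standard recurrent neural network (RNN)
\begin{equation}\label{eq:rnn}
 h_0=\mathcal E(x),\qquad h_{t+1}=\sigma(\mathcal A(h_t)),\qquad y(t;x)=\mathcal O(h_t),\qquad t\in\N,
\end{equation}
and the neural ODE with hidden state
\begin{equation}\label{eq:node}
 h(0)=\mathcal E(x),\qquad \dot h=\mathcal N(h),\qquad y(t;x)=\mathcal O(h(t)),\qquad t\ge0 .
\end{equation}
Here $\mathcal E,\mathcal A,\mathcal O$ are affine maps, $\sigma$ is the componentwise ReLU, and $\mathcal N$ is a feedforward ReLU network. The model sees the initial condition $x$ once and receives nothing afterwards. Given a target system $\Phi^t$, we say that the model \emph{$\varepsilon$-tracks} it on a set $K$ if
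\begin{equation}\label{eq:track}
 \sup_{x\in K}\ \sup_{t\ge0}\ |y(t;x)-\Phi^t(x)|\le\varepsilon .
\end{equation}
The target is \emph{trackable} on $K$ if such a model exists for every $\varepsilon>0$.

On a bounded time interval, recurrent networks approximate every smooth system \cite{FN}. How far this universality extends to the infinite horizon has remained open. Positive answers are known under fading memory or contraction \cite{GO,HR,Bishop,AOR}, and for systems whose typical orbits converge to hyperbolic equilibria, limit cycles or certain continuous attractors \cite{SP}. Each of them relies on attraction in the target.

The pendulum shows what happens without attraction. Its frequency varies with the energy, and any error in a frequency eventually produces a phase error of order one. A model satisfying \eqref{eq:track} must therefore reproduce a continuum of frequencies exactly, with finitely many weights. It is not evident that this is possible.

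Our starting point is the reset principle of Li and Matzakos \cite{LM}: if the horizon is cut into windows, each restarted from the true state, then an error only has to survive one window. Their resets come from observations. We show that when errors grow polynomially, the network can compute the resets itself.

\subsection{Main results}
We classify targets by their \emph{sensitivity}
\begin{equation}\label{eq:sens}
 \sens(t):=\sup_{x\in X}\|D\Phi^t(x)\|,
\end{equation}
where $X$ is the closure of the set reachable from $K$, assumed compact.

\begin{itemize}
\item \emph{Universality under polynomial sensitivity.} Every smooth target with $\sens(t)\le C(1+t)^a$ is trackable, by \eqref{eq:rnn} in discrete time and by \eqref{eq:node} in continuous time (Theorem~\ref{thm:main}). No initial condition is excluded. If a polynomial bound holds only along almost every orbit, tracking holds outside a set of arbitrarily small measure (Corollary~\ref{cor:ae}).

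\item \emph{Sharpness.} If $\log s(t)/\log t\to\infty$, there is a smooth flow with $\sens(t)\le Cs(t)$ that, at some fixed accuracy, every network tracks only on a null set (Theorem~\ref{thm:sharp}). Hence, for every growth function $s\ge1$ such that $\log s(t)/\log t$ has a limit in $[0,\infty]$,
\begin{equation}\label{eq:iff}
 \text{all smooth targets with }\sens=O(s)\text{ are trackable}
 \iff \lim_{t\to\infty}\frac{\log s(t)}{\log t}<\infty .
\end{equation}

\item \emph{The other hypotheses.} For every finite $r\ge1$, some $C^r$ map with linear sensitivity is not trackable (Proposition~\ref{prop:smooth}). With external inputs, universality of ReLU RNNs fails already for an analytic system that acts by isometries (Proposition~\ref{prop:input}).
\end{itemize}

\subsection{Novelties}
For approximation theory, \eqref{eq:iff} replaces stability hypotheses by a sharp condition on the growth of errors. To our knowledge, it gives the first infinite-horizon universality theorem that includes general integrable Hamiltonian systems. The equivalence concerns classes of targets. An individual chaotic system can still be trackable, for instance if it is itself a network.

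For the complexity of simulation, the new ingredient is Proposition~\ref{prop:linear}. Following an orbit for $T$ steps requires a state with order $\log T$ digits, so ordinary time stepping is too slow for a network that does a fixed amount of work per step. We produce the whole orbit, at fixed output accuracy, in $O(T)$ bit operations, using precomputed tables that can only be read sequentially.

\subsection{Related works}
Three bodies of work are relevant: infinite-horizon approximation, restarted simulation, and computation by recurrent networks.

Uniform approximation of fading-memory filters is proved in \cite{GO} and, in continuous time, in \cite{AOR}. Hanson and Raginsky \cite{HR} treat incrementally stable systems, and Bishop \cite{Bishop} treats random systems that contract on average. These results allow inputs. Closest to our question is the work of S\'agodi and Park \cite{SP}. They approximate Morse--Smale systems and certain normally hyperbolic continuous attractors on $[0,\infty)$, outside an initial set of small measure, and they handle limit cycles by matching the periods exactly. Their neural ODEs need no hidden state and their targets need less smoothness. With these two extra resources, we remove the attractor hypothesis and, under a uniform sensitivity bound, the exceptional set. Our obstruction also applies to their notion of approximation.

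Li and Matzakos \cite{LM} obtain a uniform error bound with one network and one observed state per window. Without observations, their trajectory bounds grow exponentially in general and linearly near a stable limit cycle. We borrow their reset and apply it recursively. Restarting fine solvers from a coarse propagator is also the idea of the parareal method \cite{LMT}, and amortizing rare expensive operations over a hierarchy of scales goes back to \cite{HS}. In our scheme information also travels upward: the fine level tells the coarse level which table entries to fetch.

The encoding of stacks in neurons, and of an infinite advice string in one real weight, is due to Siegelmann and Sontag \cite{SS94,SS95}. Such simulations allow a delay before the answer, whereas \eqref{eq:track} allows none. Bournez and Pouly \cite{BP} approximate any single continuous curve for all time by a polynomial ODE, whose field is not globally Lipschitz. We also use the median of shifted copies from \cite{LSYZ}, reversible computation from \cite{Bennett}, and clocked updates from \cite{Branicky}. The lower bound is an entropy argument in the tradition of \cite{KT}.

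\subsection{Organization}
Section~\ref{sec:prelim} describes the targets and how they propagate errors. Section~\ref{sec:reset} gives the algorithm and the universality theorem, and Section~\ref{sec:obs} the obstructions. Section~\ref{sec:concl} lists the questions that remain. Appendix~\ref{app} contains the proofs.

\section{Preliminaries: the target class and its error law}\label{sec:prelim}

This section states the hypothesis on the target and turns it into an estimate for inexact orbits. Throughout, $|\cdot|$ is the maximum norm, $\|\cdot\|$ is the induced operator norm, and smooth means $C^\infty$.

\subsection{Setting and assumptions}
The state space is a smooth embedded submanifold $\M\subseteq\R^d$, possibly $\R^d$ itself. The target is either $\Phi^t=F^t$, $t\in\N$, for a smooth map $F:\M\to\M$, or the flow $\Phi^t$, $t\ge0$, of a forward complete smooth vector field. The set $K\subseteq\M$ is compact.

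\begin{assumption}[polynomial sensitivity]\label{asm}
The closure $X$ of $\bigcup_{t\ge0}\Phi^t(K)$ in $\M$ is compact, and there are $C\ge1$ and $a\in\N$ such that $\sens(t)\le C(1+t)^a$ for all $t\ge 0$.
\end{assumption}

\begin{remark}[examples]\label{rem:ex}
The bound is imposed only on $X$, which may have empty interior. It holds with $a=0$ if $K$ lies in the basin of an attracting hyperbolic equilibrium or cycle. It holds with $a=1$ on a compact union of regular Liouville tori, since there the flow is $(I,\vartheta)\mapsto(I,\vartheta+t\omega(I))$ in action--angle charts. It also holds with $a=1$ on each Lagrangian KAM torus, where the linearized flow is block triangular with identity diagonal blocks in a suitable frame. The horocycle flow of a compact hyperbolic surface, which is mixing, has $a=2$.
\end{remark}

In discrete time we normalize as follows. A rational affine change of variables gives $X\subseteq[0,1]^d$. We then replace $F$ by $\chi\cdot(F\circ\pi)$, where $\pi$ is a tubular retraction onto $\M$ and $\chi$ is a compactly supported cutoff equal to one near $X$. Orbits in $X$ are unchanged, and $DF^t$ is only multiplied by $D\pi$. Thus $F$ is defined on $\R^d$ and all its derivatives are bounded. We call such an $F$, satisfying Assumption~\ref{asm}, \emph{normalized}.

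\subsection{Propagation of defects}
Over $L$ steps, the polynomial bound persists on a polynomially thin neighborhood of $X$.

\begin{lemma}[polynomial tube]\label{lem:tube}
Let $F$ be normalized and put $p:=2a+2$. There are constants $L_*$ and $C_k$ such that the following hold for all integers $L\ge L_*$ and $0\le t\le L$, and all $x\in X$.
\begin{enumerate}
\item[(i)] If $\Delta:=|z_0-x|+\sum_{i<t}|z_{i+1}-F(z_i)|\le L^{-p}$, then $|z_t-F^t(x)|\le L^p\Delta$.
\item[(ii)] If $|z-x|\le L^{-p}$, then $\|D^kF^t(z)\|\le C_kL^{pk}$ for every $k\ge1$.
\end{enumerate}
\end{lemma}

See Appendix~\ref{app:tube} for the proof.

\section{The nested reset strategy}\label{sec:reset}

By Lemma~\ref{lem:tube}, a window of length $L$ needs only $O(\log L)$ digits of its initial state, however late it begins. We therefore use a hierarchy of windows. High levels keep many digits and take long steps. Low levels keep few digits, produce the output, and are reset from above before their errors become large.

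\subsection{Levels and tables}\label{ssec:levels}
Let $F$ be normalized. Put $q:=4pd+2$ and $r:=4q+1$, and let $M_0$ be a large power of two. Level $\ell\ge0$ has step $M_\ell$, horizon $L_\ell$, precision $\eta_\ell$ and cell size $\delta_\ell$, where
\begin{equation}\label{eq:levels}
 M_\ell:=M_0^{2^\ell},\qquad L_\ell:=M_\ell^{\,q},\qquad \eta_\ell:=L_\ell^{-2p-4},\qquad \delta_\ell:=M_\ell^{-2p}.
\end{equation}
For $\ell\ge1$, the horizon $L_\ell$ consists of $L_{\ell-1}$ windows of length $L_{\ell-1}$. The number of steps of level $\ell$ in each window is
\[
 J_\ell:=L_{\ell-1}/M_\ell=M_\ell^{2pd}=\delta_\ell^{-d}.
\]
The table $\mathcal T_\ell$ lists, in lexicographic order, the points $c\in\delta_\ell\Z^d$ within $2\delta_\ell$ of $X$. With each $c$ it stores $Q_{\ell,c}$, the Taylor polynomial of $F^{M_\ell}$ at $c$ of degree $r-1$, with coefficients rounded to multiples of $\eta_\ell^2$. The table has $O(J_\ell)$ entries. By Lemma~\ref{lem:tube}(ii), each takes $O(\log L_\ell)$ bits.

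\subsection{The recursive algorithm}
The table is much longer than $M_\ell$, so we cannot afford to scan it at every step. We can afford one scan per window, provided we know beforehand which cells the orbit will visit. The level below provides this information. We run it through the window first, and its less precise trajectory identifies the cells.

\begin{algorithm}[ht]
\caption{$\textsc{Run}(\ell,z)$, for $z\in\eta_\ell\Z^d$ within $\eta_\ell$ of $X$}\label{alg}
\begin{algorithmic}[1]
\If{$\ell=0$} \Comment{finitely many possible inputs}
 \State output the symbols $F^t(z)$, $0\le t<L_0$
 \State \Return the points $F^{iM_0}(z)$, $0\le i<L_0/M_0$, rounded to $\eta_0\Z^d$
\EndIf
\State $\mathcal L\gets$ empty list
\For{each of the $L_{\ell-1}$ windows}
 \State $\mathcal L'\gets\textsc{Run}(\ell-1,\ z\text{ rounded to }\eta_{\ell-1}\Z^d)$ \Comment{the reset}
 \State $c_1,\dots,c_{J_\ell}\gets$ entries number $0,M_{\ell-1},2M_{\ell-1},\dots$ of $\mathcal L'$, rounded to $\delta_\ell\Z^d$
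 \State fetch all $Q_{\ell,c_i}$ by sorting the $c_i$ and scanning $\mathcal T_\ell$ once
 \For{$i=1,\dots,J_\ell$}
  \State append $z$ to $\mathcal L$;\quad $z\gets Q_{\ell,c_i}(z)$ rounded to $\eta_\ell\Z^d$
 \EndFor
\EndFor
\State \Return $\mathcal L$
\end{algorithmic}
\end{algorithm}

\begin{proposition}[simulation in linear time]\label{prop:linear}
Let $F$ be normalized and $\varepsilon>0$. There are a finite set $Y\subset\R^d$, a multitape Turing machine and a constant $C$ with the following property. For every integer $T\ge2$ there are a word $\alpha_T$ of length at most $CT$ and an integer $b_T\le C\log T$ such that, whenever
\[
 x\in X,\qquad z\in2^{-b_T}\Z^d,\qquad |z-x|\le2^{-b_T},
\]
the machine on input $(\alpha_T,z)$ halts within $CT$ steps and outputs symbols $y_0,\dots,y_{T-1}\in Y$ with $|y_t-F^t(x)|\le\varepsilon$.
\end{proposition}

Appendix~\ref{app:linear} verifies the accuracy and the cost.

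\subsection{Main theorem}
A linear running time can be absorbed into the width of a network. Two difficulties remain: the horizon is not known in advance, and a continuous map cannot extract the digits of every $x$. We handle the first by preparing the outputs for $[2^j,2^{j+1})$ during the preceding dyadic interval. We handle the second by running $2d+1$ shifted copies, a majority of which succeed at every scale.

\begin{lemma}[real-time realization]\label{lem:program}
Let $F$ be normalized and $\varepsilon>0$. There are a ReLU network $G:\R^n\to\R^n$ with four hidden layers and rational weights, a number $P_0\in[0,1]$, and a bounded ReLU network $\rho:\R^n\to\R^d$ such that, for all $x\in X$ and $m\in\N$,
\[
 \bs_m:=G^m(x,P_0,0,\dots,0)\in[0,1]^n,\qquad |\rho(\bs_m)-F^m(x)|\le\varepsilon .
\]
\end{lemma}

The depth of $G$ does not depend on $F$ or $\varepsilon$. This allows us to pass to the single layer of \eqref{eq:rnn} without slowing the model down.

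\begin{theorem}[infinite-horizon universality]\label{thm:main}
Let Assumption~\ref{asm} hold and let $\varepsilon>0$.
\begin{enumerate}
\item[(i)] In discrete time, some RNN \eqref{eq:rnn} $\varepsilon$-tracks the target on $X$. Its hidden states are bounded uniformly in $t$ and $x\in X$. All its parameters are rational, except for one entry of the bias of $\mathcal E$.
\item[(ii)] In continuous time, some neural ODE \eqref{eq:node} $\varepsilon$-tracks the target on $X$.
\end{enumerate}
\end{theorem}

\begin{corollary}[nonuniform sensitivity]\label{cor:ae}
Let $\mu$ be a finite Borel measure on $\M$. Suppose that, for $\mu$-almost every $x$, Assumption~\ref{asm} holds with $K=\{x\}$ and with constants depending on $x$. Then, for all $\varepsilon,\delta>0$, some model as in Theorem~\ref{thm:main} $\varepsilon$-tracks the target outside a set of $\mu$-measure less than $\delta$.
\end{corollary}

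These three statements are proved in Appendices~\ref{app:program} and~\ref{app:main}. By Remark~\ref{rem:ex}, the corollary applies to smooth Morse--Smale systems, to the pendulum on its cylinder with energies on both sides of the separatrix, and to the set of Lagrangian KAM tori of a nearly integrable Hamiltonian.

\subsection{Scope}
Theorem~\ref{thm:main} concerns expressive power in exact arithmetic. It makes no claim about training or about robustness to noise, and the network depends very sensitively on $P_0$. One real parameter is unavoidable: at a small fixed accuracy, distinct rotations of the circle require distinct networks, so no countable family of networks suffices. Truncating $P_0$ gives a rational network of the same size, described by $O(T)$ bits, that is accurate up to time $T$.

\section{The obstruction beyond polynomial sensitivity}\label{sec:obs}

A network can reveal the information in its weights only at a limited rate. We now construct targets that reveal information faster. The argument applies to a wider class of models than \eqref{eq:rnn} and \eqref{eq:node}.

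\subsection{Sharpness of the polynomial bound}

\begin{definition}[order of an architecture]
An \emph{architecture} is a family of outputs $y_\theta(t;x)$, Borel in $x\in K$, indexed by $\theta$ in a finite-dimensional space. It has \emph{order $k$} if for every $R$ there is $C$ such that
\[
 |y_\theta(t;x)-y_{\theta'}(t;x)|\le e^{C(1+t)^k}|\theta-\theta'|
 \qquad\text{for } |\theta|,|\theta'|\le R,\ x\in K,\ t\in\N .
\]
\end{definition}

RNNs and neural ODEs of any fixed size and depth, with a globally Lipschitz activation, have order one. Indeed, their states grow at most exponentially, and a change of parameters changes the update by at most $C(1+|h|)|\theta-\theta'|$, so Gr\"onwall's inequality applies. For a given activation, all sizes and depths together form a countable family.

\begin{theorem}[failure at every superpolynomial rate]\label{thm:sharp}
Let $s:[0,\infty)\to[1,\infty)$ satisfy $\log s(t)/\log t\to\infty$. There are a five-dimensional manifold $\M$, a compact set $K\subset\M$ with nonempty interior, and $\varepsilon_0>0$ with the following property. For every countable family of architectures of finite order, there is a smooth flow on $\M$ with $X$ compact and $\sens(t)\le Cs(t)$, such that the set
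\begin{equation}\label{eq:null}
 \Bigl\{x\in K:\ \sup_{t\in\N}|y_\theta(t;x)-\Phi^t(x)|\le\varepsilon_0\Bigr\}
\end{equation}
has volume zero for every architecture in the family and every $\theta$.
\end{theorem}

Only integer times enter \eqref{eq:null}, so the time-one map is a counterexample in discrete time. Together with Theorem~\ref{thm:main}, this proves \eqref{eq:iff}.

\subsection{Smoothness and autonomy}
The proof of Theorem~\ref{thm:main} uses finitely many derivatives, but their number depends on $a$ and $d$. No fixed number would do. Below, $\R/\Z$ is embedded in the plane as the unit circle.

\begin{proposition}[finite smoothness]\label{prop:smooth}
For every integer $r\ge1$ there is $f\in C^r(\R^{r+1})$ such that no RNN \eqref{eq:rnn} $\frac15$-tracks the map $F(u,\vartheta)=(u,\vartheta+f(u))$ on a subset of $[0,1]^{r+1}\times\R/\Z$ of positive volume. This map has $\sens(t)\le C(1+t)$.
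\end{proposition}

\begin{proposition}[external inputs]\label{prop:input}
Consider $\vartheta_{t+1}=\vartheta_t+u_t^2$ on $\R/\Z$, with inputs $u_t\in[0,1]$. For every ReLU network $h_{t+1}=\sigma(\mathcal A(h_t,u_t))$ and every $(h_0,\vartheta_0)$, there are two input words of equal length that lead to the same hidden state and to antipodal target states.
\end{proposition}

Appendices~\ref{app:lower} and~\ref{app:input} prove the results of this section.

\section{Conclusions and perspectives}\label{sec:concl}

\subsection{Conclusions}
For smooth autonomous targets, infinite-horizon universality does not require attraction. Polynomial growth of errors suffices, because a hierarchy of resets then costs a bounded amount of work per step. Under any superpolynomial growth bound, a target can expose the fine structure of its vector field faster than a finite network can reproduce it.

\subsection{Perspectives}
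We leave two questions open.

\begin{problem}[smooth activations]
Does Theorem~\ref{thm:main} hold for $\tanh$ networks? Theorem~\ref{thm:sharp} covers them, but our construction uses exact affine operations.
\end{problem}

\begin{problem}[size and regularity]
Determine the smallest hidden dimension needed for accuracy $\varepsilon$, and the smallest number of derivatives for which Theorem~\ref{thm:main} holds with given $a$ and $d$.
\end{problem}

\appendix
\section{Proofs}\label{app}

The results are proved in the order in which they were stated. Auxiliary notation is local to each part, except that Appendix~\ref{app:main} continues Appendix~\ref{app:program}.

\subsection{Proof of Lemma~\ref{lem:tube}}\label{app:tube}
Let $\Lambda:=C(1+L)^a$, let $B\ge1$ bound $\|D^2F\|$, and choose $L_*$ so that $L^p\ge4BL\Lambda^2$ for $L\ge L_*$. Write $x_i:=F^i(x)$ and $e_i:=z_i-x_i$.

\emph{Part (i).} We have $e_{i+1}=DF(x_i)e_i+(z_{i+1}-F(z_i))+R_i$ with $|R_i|\le B|e_i|^2/2$. Every product of at most $L$ consecutive matrices $DF(x_i)$ has norm at most $\Lambda$, because $X$ is forward invariant. If $|e_i|\le2\Lambda\Delta$ for all $i<j\le t$, then
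\[
 |e_j|\le\Lambda\Delta+L\Lambda\tfrac B2(2\Lambda\Delta)^2=\Lambda\Delta(1+2BL\Lambda^2\Delta)\le2\Lambda\Delta .
\]
Induction and $2\Lambda\le L^p$ give the claim.

\emph{Part (ii).} Take $z_i:=F^i(z)$, so that $|e_i|\le2\Lambda L^{-p}$. For $i\le j\le L$, the matrices $P_{j,i}:=DF^{j-i}(z_i)$ satisfy
\[
 P_{j,i}=DF^{j-i}(x_i)+\sum_{l=i}^{j-1}DF^{j-l-1}(x_{l+1})\bigl(DF(z_l)-DF(x_l)\bigr)P_{l,i}.
\]
Induction on $j$ gives $\|P_{j,i}\|\le\Lambda+L\Lambda\cdot2B\Lambda L^{-p}\cdot2\Lambda\le2\Lambda$.

We now show by induction on $k$ that $\|D^kF^t(z)\|\le C_k\Lambda^k(L\Lambda)^{k-1}$ for all $t\le L$. The case $k=1$ has just been proved. For $k\ge2$, the chain rule gives $D^kF^t(z)=\sum_{i<t}P_{t,i+1}R_{k,i}$. Here $R_{k,i}$ is a sum of terms
\[
 D^mF(z_i)\bigl[D^{k_1}F^i(z),\dots,D^{k_m}F^i(z)\bigr],\qquad m\ge2,\quad k_1+\dots+k_m=k,
\]
whose number depends only on $k$. Each term is $O(\Lambda^k(L\Lambda)^{k-2})$, and the sum over $i$ contributes a factor $2L\Lambda$. Finally, $\Lambda^k(L\Lambda)^{k-1}\le(L\Lambda^2)^k\le L^{pk}$. \qed

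\subsection{Proof of Proposition~\ref{prop:linear}}\label{app:linear}
We bound the error of one step, prove Algorithm~\ref{alg} correct, and then count its operations. Finitely many lower bounds are imposed on $M_0$, beginning with $M_0\ge L_*$. None of them depends on $\ell$.

\emph{Step 1: one step of level $\ell\ge1$.} We omit the subscript $\ell$. Suppose $x'\in X$, $c\in\delta\Z^d$, $|c-x'|\le2\delta$ and $|z-x'|\le\delta$. Then $c$ occurs in the table. The segment from $c$ to $z$ lies within $2\delta\le M^{-p}$ of $x'$. By Lemma~\ref{lem:tube}(ii) with horizon $M$, the Taylor remainder at $z$ is at most
\[
 C_rM^{pr}(3\delta)^r=3^rC_rM^{-p}M^{-4pq}\le\eta/4
\]
for large $M_0$, since $2p+4\le4p$. Rounding the coefficients costs $O(\eta^2)\le\eta/4$, and rounding the value costs at most $\eta/2$. The computed point is therefore within $\eta$ of $F^M(z)$.

\emph{Step 2: correctness.} Let $x\in X$ and $z\in\eta_\ell\Z^d$ with $|z-x|\le\eta_\ell$. We claim that $\textsc{Run}(\ell,z)$ outputs $L_\ell$ symbols with $|y_t-F^t(x)|\le\varepsilon$, and returns points $z_i$ with
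\begin{equation}\label{eq:check}
 |z_i-F^{iM_\ell}(x)|\le L_\ell^{-p-3},\qquad0\le i<L_\ell/M_\ell .
\end{equation}
At level $0$, Lemma~\ref{lem:tube}(i) gives $|F^t(z)-F^t(x)|\le L_0^{-p-4}$. This is at most $\varepsilon$ for large $M_0$, and \eqref{eq:check} holds after rounding. There are finitely many inputs at this level. We let $Y$ be the set of all their outputs and store level $0$ in the finite control of the machine.

Let $\ell\ge1$ and assume the claim for $\ell-1$. We show, in the order of execution, that each step has defect $|z_{i+1}-F^{M_\ell}(z_i)|\le\eta_\ell$. Suppose this is known for the steps before $z_i$. Fill the times between these steps with exact iterates of $F$. The resulting sequence has total defect at most $(1+L_\ell/M_\ell)\eta_\ell\le L_\ell^{-2p-3}$, so Lemma~\ref{lem:tube}(i) gives \eqref{eq:check} up to index $i$.

In particular, \eqref{eq:check} holds at the start of the current window. Since $\eta_{\ell-1}=L_\ell^{-p-2}$, the rounded point passed to level $\ell-1$ is within $\eta_{\ell-1}$ of the true state, which belongs to $X$. The recursive call thus outputs correct symbols for this window, and its list has errors at most $L_{\ell-1}^{-p-3}\le\delta_\ell$.

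Because $M_\ell=M_{\ell-1}^2$, the selected entries of that list correspond to the times of the steps of level $\ell$. The center used for $z_i$ is therefore within $2\delta_\ell$ of $x':=F^{iM_\ell}(x)$. Also $|z_i-x'|\le\delta_\ell$ by \eqref{eq:check}. Step~1 bounds the next defect, which completes both inductions.

\emph{Step 3: cost.} Store $\mathcal T_1,\mathcal T_2,\dots$ consecutively on one tape. The first $\ell$ tables have total length $O(J_\ell\log L_\ell)$, and we return the head to the left end after each scan. Two further tapes serve as stacks, one for the local variables of pending calls and one for their lists $\mathcal L$. A call never traverses the data of its callers. All other work uses a fixed number of scratch tapes, which are cleared before each recursive call.

Consider one window of level $\ell$, excluding the recursive call. Reading $\mathcal L'$ means reading $L_{\ell-1}/M_{\ell-1}\ge J_\ell$ records of $O(\log L_\ell)$ bits. To fetch the polynomials, we merge sort the pairs $(c_i,i)$ by $c_i$, merge them with $\mathcal T_\ell$, and sort the result by $i$. This takes $O(J_\ell\log^2L_\ell)$ steps. Each polynomial has fixed degree and is evaluated in $O(\log^2L_\ell)$ steps by schoolbook arithmetic. The largest running time $W_\ell$ of a call at level $\ell$ therefore satisfies
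\[
 W_\ell\le L_{\ell-1}\Bigl(W_{\ell-1}+C\frac{L_{\ell-1}}{M_{\ell-1}}\log^2M_{\ell-1}\Bigr),
 \quad\text{that is,}\quad
 \frac{W_\ell}{L_\ell}\le\frac{W_{\ell-1}}{L_{\ell-1}}+C\frac{\log^2M_{\ell-1}}{M_{\ell-1}} .
\]
The increments are summable. Hence a window of level $\ell$ costs $O(L_{\ell-1})$ steps, uniformly in $\ell$.

\emph{Step 4: a given horizon.} Let $\ell\ge1$ be minimal with $L_\ell\ge T$, so that $L_{\ell-1}\le\max(T,L_0)$. Let $\alpha_T$ consist of $T$ in binary and the tables $\mathcal T_1,\dots,\mathcal T_\ell$, and put $b_T:=\log_2(1/\eta_\ell)$. Then $|\alpha_T|=O(T)$ and $b_T=O(\log T)$. The machine executes the first $\lceil T/L_{\ell-1}\rceil$ windows of $\textsc{Run}(\ell,z)$ and keeps the first $T$ symbols. This takes $O(T+L_{\ell-1})=O(T)$ steps. \qed

\subsection{Proof of Lemma~\ref{lem:program}}\label{app:program}
We describe finitely many instructions acting on registers in $[0,1]$, and then an infinite sequence of them that does not depend on $x$. The number $P_0$ encodes this sequence.

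\emph{Step 1: stacks.} Following \cite{SS95}, encode a finite or infinite word $w$ over $\{0,\dots,g-1\}$ by
\[
 \langle w\rangle:=\sum_{i\ge1}2w_i(2g)^{-i}\in[0,1).
\]
The symbol $0$ is the blank. Words with a prefix $u$ of length $k$ have codes in $[\langle u\rangle,\langle u\rangle+(2g)^{-k}]$, and these intervals are disjoint for fixed $k$. Let $\chi_u$ be a trapezoid function, a combination of four ReLUs, that equals $1$ on the interval of $u$ and $0$ on the others. Replacing the prefix $u$ by another word is an affine map of the code.

A \emph{prefix operation} reads the top $k$ symbols of several stacks and replaces them by words that depend on everything read. If the codes are $c_l$, the new value of $c_i$ is
\[
 \sum_{\mathbf u}\sigma\Bigl(A_{\mathbf u,i}(c_i)-\Lambda\sum_l\bigl(1-\chi_{u_l}(c_l)\bigr)\Bigr).
\]
Here $\mathbf u=(u_l)$ ranges over the tuples of prefixes, $A_{\mathbf u,i}$ is the corresponding affine map, and the integer $\Lambda$ bounds all these maps on $[0,1]$. Thus a prefix operation needs two hidden layers, whatever $k$ is.

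Represent each tape of a Turing machine by two stacks, and its control state by the top symbol of one more stack. The blank represents the initial state, and a halted machine stays fixed. Any fixed number $B$ of machine steps is then one prefix operation.

\emph{Step 2: instructions.} The point $x$ is kept in $d$ read-only registers. Put $\nu:=2d+1$. There are two \emph{banks}, each consisting of \emph{units} $i=0,\dots,\nu-1$. A unit has the stacks of a Turing machine specified in Step~3, a history stack, and registers $v_1,\dots,v_d$. All of them start at $0$.

Let $\varphi$ be the piecewise affine homeomorphism of $[0,1]$ with vertices $(0,0)$, $(\frac13,\frac16)$, $(\frac23,\frac56)$, $(1,1)$. It doubles the distance to $\frac12$ on the middle third, and maps each outer third into itself. Besides idling, a bank can apply one of the following instructions to all its units.
\begin{itemize}
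\item \emph{Copy:} set $v_k\gets\xi_k:=(x_k+i/\nu)/2$ for every $k$.
\item \emph{Spread} or \emph{unspread} coordinate $k$: apply $\varphi$ or $\varphi^{-1}$ to $v_k$.
\item \emph{Read} coordinate $k$: push a symbol for the digit $0$ or $1$ onto the input stack, according as $v_k\le\frac13$ or $v_k\ge\frac23$, interpolating affinely in between.
\item \emph{Shift} coordinate $k$: replace $v_k$ by $2v_k$ minus the top digit of the input stack.
\item \emph{Load} a given word of length at most $B$: push it onto the advice stack.
\item \emph{Compute:} perform $B$ machine steps, and push the prefixes read onto the history stack.
\item \emph{Emit:} move the top symbol of the output stack to the history stack.
\item \emph{Erase:} set all registers of the unit to $0$.
\end{itemize}
Every result is clipped to $[0,1]$ by $\kappa(c):=\sigma(c)-\sigma(c-1)$. Each instruction is then a rational ReLU network with three hidden layers. A unit reads only $x$ and its own registers, so invalid codes in one unit do not affect any other.

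\emph{Step 3: preparing a dyadic interval.} Let $I_j:=[2^j,2^{j+1})$, $T:=2^{j+1}$ and $b:=b_T+3$. Call unit $i$ \emph{good} for $(x,j)$ if every number $2^b\xi_k$ is at distance at least $1/(2\nu)$ from $\Z$. Since $\nu$ is odd, the numbers $2^{b-1}(x_k+i/\nu)$, $0\le i<\nu$, are equally spaced modulo one. Each coordinate therefore excludes at most one unit, and at least $d+1$ units are good.

Starting from an erased bank, apply \emph{copy}. Then, for each coordinate, repeat the following $b$ times: \emph{spread} $b+\nu$ times, \emph{read}, \emph{unspread} $b+\nu$ times, \emph{shift}. In a good unit, each binary remainder encountered is at distance at least $2^{-b}/(2\nu)$ from $\frac12$. Spreading moves it to the outer third on the same side. Hence the unit obtains exactly the first $b$ binary digits of every $\xi_k$.

Next, \emph{load} $\alpha_T$ and \emph{compute}. The digits determine $x$ to within $2^{-b_T-2}$. The machine of unit $i$ uses them to find $z\in2^{-b_T}\Z^d$ with $|z-x|\le2^{-b_T}$. It runs the machine of Proposition~\ref{prop:linear} and leaves the symbols $y_m$, $m\in I_j$, on its output stack, with the earliest on top. This takes $O(T)$ machine steps, uniformly in $x$.

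The whole preparation is thus a fixed sequence of at most $C2^j/B+Cj^2$ instructions, with $C$ independent of $B$. Choose $B$ and then $j_0$ so that this number is at most $2^{j-3}$ for all $j\ge j_0$.

\emph{Step 4: the schedule.} For $j\ge j_0$, bank $j\bmod2$ is erased and prepared during $I_{j-1}$, and it emits at every time in $I_j$. Otherwise it idles. At time $m\in I_j$, before that time's instruction, every good unit of this bank has on top of its output stack a symbol within $\varepsilon$ of $F^m(x)$.

Decode the top symbols by a bounded piecewise affine map $\R\to\R^d$, and take the coordinatewise median over the $\nu$ units. The result is within $\varepsilon$ of $F^m(x)$, because the good units form a majority. The median is a composition of maxima and minima, hence a ReLU network. For each of the finitely many times $m<2^{j_0}$, use instead a bounded ReLU network in $x$ that approximates $F^m$ within $\varepsilon$ on $X$.

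\emph{Step 5: the program register.} The \emph{label} of time $m$ records the instructions of both banks and the readout in use. There are finitely many labels $\iota$, each with an update map $G_\iota$ and a readout $\rho_\iota$. Let $P_0$ be the code of the infinite sequence of labels, over their own alphabet. The network $G$ pops the register $P$ and updates the other registers by
\[
 \sum_\iota\sigma\bigl(G_\iota(\bs)-1+\chi_\iota(P)\bigr).
\]
This uses four hidden layers and selects the current $G_\iota$ exactly.

To select the readout, define
\begin{equation}\label{eq:gate}
 \gamma(c,v):=\tfrac12\bigl(\sigma(c+v)-\sigma(c-v)\bigr),
\end{equation}
applied componentwise in $v$. It equals $v$ for $c\ge|v|$ and $0$ for $c\le-|v|$. If $R$ bounds all the $\rho_\iota$, then $\rho:=\sum_\iota\gamma(R(2\chi_\iota(P)-1),\rho_\iota)$ has the required property. \qed

\subsection{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:ae}}\label{app:main}

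\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
We let the RNN evaluate one layer of $G$ per time step. Normalize $F$, and apply Lemma~\ref{lem:program} to $F^4$, with an accuracy so fine that
\[
 |F^k(\rho(\bs_m))-F^{4m+k}(x)|\le\varepsilon/2,\qquad k=1,\dots,4 .
\]
This is possible because $F$ is Lipschitz. Append a coordinate equal to one to the state and to every layer. The biases are then absorbed, and $G(\bs)=W_5\sigma(W_4\sigma(W_3\sigma(W_2\sigma(W_1\bs))))$.

ReLU networks with one hidden layer are dense among continuous functions on a compact set \cite{LLPS}. Choose rational matrices $U,V_1,\dots,V_4$ with $|V_k\sigma(U\bs)-F^k(\rho(\bs))|\le\varepsilon/2$ on the cube.

The hidden state has blocks $h^0,\dots,h^4$ and $o^1,\dots,o^4$. Initially $h^0=\bs_0$ and all other blocks vanish. With $\hat\bs_t:=h^0_t+W_5h^4_t$, set, for $k=1,2,3$,
\[
 h^0_{t+1}=0,\quad h^1_{t+1}=\sigma(W_1\hat\bs_t),\quad h^{k+1}_{t+1}=\sigma(W_{k+1}h^k_t),\quad
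 o^1_{t+1}=\sigma(U\hat\bs_t),\quad o^{k+1}_{t+1}=\sigma(o^k_t).
\]
Then $\hat\bs_{4m}=\bs_m$, and $\hat\bs_t=0$ at all other times. At time $4m+k$, $1\le k\le4$, the block $o^k$ equals $\sigma(U\bs_m)$ and the other $o$-blocks vanish. Take as output the $x$-part of $h^0_t$ plus $\sum_kV_ko^k_t$. It equals $x$ at time $0$ and is within $\varepsilon$ of $F^t(x)$ afterwards. Every block is zero or a continuous function of a point of the cube, hence bounded. The only possibly irrational parameter is $P_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
The flow of a Lipschitz ODE is injective, so we first make the program reversible, using the method of \cite{Bennett}. Choose $\tau>0$ such that orbits in $X$ move by at most $\varepsilon$ in time $\tau$. We start from the construction of Appendix~\ref{app:program} for $F=\Phi^\tau$.

\emph{Step 1: shears.} A \emph{shear} adds to one block of registers a bounded ReLU network of the other registers. Every instruction $H$ except \emph{erase} has a left inverse $H^-$, given by a clipped ReLU network, on the states where a good unit applies it. For \emph{copy}, it sets the $v_k$ to zero. \emph{Spread} and \emph{unspread} invert each other. \emph{Read} and \emph{load} are inverted by popping, and \emph{shift} by adding the top digit and halving. \emph{Compute} and \emph{emit} are inverted by prefix operations that consult the history stack.

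Let $\mathbf a$ denote the registers of a unit, and give it a second block $\mathbf b$ of the same size, initially zero. Replace $H$ by the four successive shears
\[
 \mathbf b\gets\mathbf b+H(\mathbf a),\qquad \mathbf a\gets\mathbf a-H^-(\mathbf b),\qquad
 \mathbf a\gets\mathbf a+\kappa(\mathbf b),\qquad \mathbf b\gets\mathbf b-\kappa(\mathbf a),
\]
where the dependence on $x$ is suppressed. In a good unit they send $(\mathbf a,0)$ to $(H(\mathbf a),0)$. On arbitrary real registers they define a bijection, whose inverse again consists of four shears.

Add these inverses to the instruction set. Replace each \emph{erase} by the inverses of the bank's previous preparation and emissions, in reverse order. This returns every unit, good or not, exactly to zero. The work during $I_{j-1}$ still fits, since $2^{j-5}+2^{j-2}+2^{j-3}<2^{j-1}$.

Gate each shear by the indicator of its label, using \eqref{eq:gate}, and list these gated shears label by label. Follow them with four shears that pop the program register onto its own history stack. One step of the program is now a fixed composition of shears $\bs\mapsto\bs+V_k(\bs)$, $k=1,\dots,k_*$, and still $|\rho(\bs_m)-F^m(x)|\le\varepsilon$.

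\emph{Step 2: a clock.} Two more hidden coordinates, governed by a linear ODE, generate $(\cos t,\sin t)$. Choose disjoint intervals $[t_k,t_k+\lambda]\subset(0,2\pi)$, $k=0,\dots,k_*$, in increasing order, with $\lambda<1$. Choose $\delta<\lambda/2$ so that their $\delta$-neighborhoods are disjoint and lie in $(0,2\pi)$. Put
\[
 c_k(t):=\Lambda\min\{\sin(t-t_k),\ \sin(t_k+\lambda-t)\}.
\]
This is a ReLU network of the clock. Given $R$, take $\Lambda$ so large that $c_k\ge R$ on $[t_k+\delta,t_k+\lambda-\delta]$, and $c_k\le-R$ on $[0,2\pi]$ outside the $\delta$-neighborhood of the $k$th interval. Within $\delta$ of either endpoint, $c_k$ is odd about that endpoint. Since $\gamma(c,v)+\gamma(-c,v)=v$, we obtain
\[
 \int_0^{2\pi}\gamma(c_k(t),v)\,dt=\lambda v\qquad\text{for }|v|\le R .
\]

\emph{Step 3: the ODE.} Let $R$ bound all the $V_k$ and the diameter of a box containing $X$ and the range of $\rho$. Consider
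\[
 \dot\bs=\frac1\lambda\sum_{k=1}^{k_*}\gamma\bigl(c_k(t),V_k(\bs)\bigr),\qquad
 \dot y=\Lambda'\,\gamma\bigl(c_0(t),\rho(\bs)-y\bigr),\qquad \bs(0)=\bs_0,\quad y(0)=x .
\]
Together with the clock, this has the form \eqref{eq:node}. While gate $k\ge1$ is active, only the block of the $k$th shear moves. So $V_k(\bs)$ is constant and the shear is executed exactly. Hence $\bs(2\pi m)=\bs_m$.

While gate $0$ is active in period $m$, we have $\bs=\bs_m$. For scalar $v$, the value $\gamma(c,v)$ lies between $0$ and $v$. Each coordinate of $y$ therefore moves monotonically toward that of $\rho(\bs_m)$, and $y$ stays in the box. For large $\Lambda'$, it ends within $\varepsilon$ of $\rho(\bs_m)$.

Rescale time so that the period is $\tau$, and let $t\in[m\tau,(m+1)\tau]$. Coordinatewise, $y(t)$ lies between $y(m\tau)$ and $\rho(\bs_m)$. The first equals $x$ if $m=0$, and is otherwise within $2\varepsilon$ of $\Phi^{(m-1)\tau}(x)$. The second is within $\varepsilon$ of $\Phi^{m\tau}(x)$. Thus $|y(t)-\Phi^t(x)|\le4\varepsilon$, and $\varepsilon$ was arbitrary.
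\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ae}]
Take an increasing sequence of compact sets $\M_n$ whose interiors cover $\M$, and put
\[
 K_n:=\bigl\{x:\ \Phi^\tau(x)\in\M_n\text{ and }\|D\Phi^t(\Phi^\tau(x))\|\le n(1+t)^n\text{ for all }\tau,t\ge0\bigr\}.
\]
These sets are compact and forward invariant, and they increase to a set of full measure. Apply Theorem~\ref{thm:main} to $K_n$ for large $n$.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:sharp} and Proposition~\ref{prop:smooth}}\label{app:lower}
Both targets are built from a random function. Let $b$ be a smooth function on $\R^m$, supported in $[0,1]^m$, with $0<b\le1$ in the open cube. Given integers $n_j\ge1$ and amplitudes $e_j>0$ with $\sum_j je_j<\infty$, put
\begin{equation}\label{eq:random}
 f(u):=\sum_{j\ge2}e_j\sum_{i\in\{0,\dots,n_j-1\}^m}\omega_{j,i}\,b(n_ju-i),
\end{equation}
where the $\omega_{j,i}$ are independent and uniform on $\{1,\dots,j\}$. The $j$th term has $C^k$ norm at most $C_kje_jn_j^k$.

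\begin{lemma}[counting]\label{lem:count}
Let $K=[0,1]^m\times K'$ carry a product probability measure $\mu$ whose first factor is Lebesgue measure. Suppose that the target orbit of $x=(u,x')$ depends on $f$ only through the number $f(u)$, and is continuous in $(x,f(u))$ at each time. Suppose also that, for each $j$, changing this number by any $\delta$ with $e_j/j\le|\delta|\le je_j$ moves the orbit by more than $4\varepsilon_0$ at some integer time $t\le T_j$, where $T_j\ge1$.

If $n_j^m/T_j^k\to\infty$, then for any architecture of order $k$, almost surely the set \eqref{eq:null} is $\mu$-null for every $\theta$.
\end{lemma}

\begin{proof}
Fix $R,\alpha>0$. It suffices to show that, almost surely, no $|\theta|\le R$ gives the set \eqref{eq:null} measure at least $3\alpha$.

By the definition of order, there is a deterministic set $\Theta_j$ of at most $\exp(CT_j^k)$ parameters such that the outputs of every $|\theta|\le R$ are within $\varepsilon_0$ of those of some $\theta'\in\Theta_j$, on $K$ and up to time $T_j$. Let $E_j$ be the set of $x$ with $b(n_ju\bmod1)<1/j$. Then $\mu(E_j)\to0$. Take $j$ so large that $\mu(E_j)\le\alpha$ and $1/j\le\alpha$.

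For $\theta'\in\Theta_j$, let $A$ be the set of $x\notin E_j$ whose orbit is within $2\varepsilon_0$ of $y_{\theta'}(t;x)$ at all integer times $t\le T_j$. Condition on all $\omega_{j',i}$ with $j'\ne j$. Divide $K$ into $n_j^m$ cells according to the grid cube containing $u$. For $x$ in cell $i$, membership in $A$ depends only on $\omega_{j,i}$. By the separation hypothesis, it holds for at most one of the $j$ values. The fractions of the cells covered by $A$ are therefore independent variables in $[0,1]$ with means at most $1/j$. Hoeffding's inequality gives
\[
 \mathbb P\bigl(\mu(A)\ge2\alpha\bigr)\le\exp(-2\alpha^2n_j^m).
\]
If some $|\theta|\le R$ gives \eqref{eq:null} measure at least $3\alpha$, then $\mu(A)\ge2\alpha$ for some $\theta'\in\Theta_j$. The latter event has probability at most $\exp(CT_j^k-2\alpha^2n_j^m)$, which tends to zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
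We slow down a geodesic flow until its sensitivity is $O(s)$, and then conjugate it by a map that depends on $f$.

\emph{Step 1: the geometry.} Let $Z$ be the unit tangent bundle of a compact hyperbolic surface, embedded in a Euclidean space. Its geodesic flow $\mathsf g^t$ and unstable horocycle flow $\mathsf h^v$ satisfy
\[
 \mathsf g^t\circ\mathsf h^v=\mathsf h^{e^tv}\circ\mathsf g^t,\qquad\|D\mathsf g^t\|\le Ce^t\quad(t\ge0).
\]
Every horocycle orbit is dense \cite{Hedlund}, so $\mathsf h^v$ has no fixed point for $v\ne0$. Put $\M:=\R^2\times Z$ and $K:=[0,1]\times[\frac12,1]\times Z$, with coordinates $(u,w,z)$, and let $\mu$ be normalized volume on $K$.

\emph{Step 2: the slowdown.} Choose $v_k\ge1$ with $v_{k+1}\ge v_k+2$ such that $s(t)\ge(e+t)^{k+1}$ whenever $\log(e+t)\ge v_k$. Let $\zeta$ be smooth, equal to $0$ on $(-\infty,0]$ and to $1$ on $[2,\infty)$, with $0\le\zeta'\le1$. Put $A(v):=1+\sum_{k\ge1}\zeta(v-v_k)$. Then $A(v)\to\infty$, we have $0\le A'\le1\le A$, and all derivatives of $A$ are bounded. Since $A\le k+1$ on $[v_k,v_{k+1}]$,
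\begin{equation}\label{eq:A}
 (e+t)^{A(\log(e+t))}\le Cs(t).
\end{equation}
For $w>0$ put $\beta(w):=w^2e^{-1/w}$ and $\psi(w):=e^{-1/w}A(1/w)$, and extend both by zero to $w\le0$. They are smooth. Let $w_t$ solve $\dot w=-\beta(w)$ from $w_0=w$, and set $S(t,w):=\int_0^t\psi(w_{t'})\,dt'$. For $w>0$, the quantity $e^{1/w_t}$ has time derivative one, so
\[
 S(t,w)=\int_{e^{1/w}}^{e^{1/w}+t}\frac{A(\log\tau)}{\tau}\,d\tau .
\]
The integrand is nonincreasing, because $A'\le A$. Consequently,
\begin{equation}\label{eq:S}
 \max_{0\le w\le1}S(t,w)\le A(\log(e+t))\log(e+t),\qquad
 \min_{1/2\le w\le1}\frac{S(t,w)}{\log t}\longrightarrow\infty .
\end{equation}

\emph{Step 3: the flow.} For smooth $f:\R\to\R$, define
\[
 \Phi^t(u,w,z):=\bigl(u,\ w_t,\ \mathsf h^{-f(u)}\mathsf g^{S(t,w)}\mathsf h^{f(u)}z\bigr)
 =\bigl(u,\ w_t,\ \mathsf h^{(e^{S(t,w)}-1)f(u)}\mathsf g^{S(t,w)}z\bigr).
\]
For $f=0$ this is the flow of a forward complete smooth field, and the compact set $X_0:=[0,1]^2\times Z$ is forward invariant. On $X_0$ we have $0<\partial_ww_t\le1$, because $\beta'\ge0$, and hence $|\partial_wS|\le Ct$. By \eqref{eq:A} and \eqref{eq:S},
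\[
 \|D\Phi^t\|\le C\bigl(1+t+e^{S(t,w)}\bigr)\le C's(t)\qquad\text{on }X_0 .
\]
A general $f$ conjugates this flow by the diffeomorphism $(u,w,z)\mapsto(u,w,\mathsf h^{f(u)}z)$, which preserves $X_0$. The bound persists with another constant.

\emph{Step 4: separation.} By \eqref{eq:S}, there are integers $T_j\ge2$ with $e^{S(T_j,w)}-1\ge j^2T_j^{j^2}$ for all $w\in[\frac12,1]$. In \eqref{eq:random} take $m=1$, $n_j:=T_j^{\,j}$ and $e_j:=n_j^{-j}/j$. Every realization of $f$ is smooth, since $\sum_jn_j^{k-j}<\infty$ for each $k$.

Change $f(u)$ by $\delta$, where $e_j/j\le|\delta|\le je_j\le1$. At time $t$, the last component of the orbit moves by $\mathsf h^{V_t}$, with $V_t:=(e^{S(t,w)}-1)\delta$. We have $V_0=0$ and $|V_{T_j}|\ge1$. With $c:=\max_{[0,1]}\psi$, we also have $|V_{t+1}|\le e^c(|V_t|+1)$. So $1\le|V_t|\le2e^c$ at some integer time $t\le T_j$. By compactness and Step~1,
\[
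 5\varepsilon_0:=\min\bigl\{|\mathsf h^vz-z|:\ z\in Z,\ 1\le|v|\le2e^c\bigr\}>0 .
\]
Finally, $n_j/T_j^k\to\infty$ for every $k$. By Lemma~\ref{lem:count}, almost every $f$ has the required property for all architectures of a countable family at once.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:smooth}]
In \eqref{eq:random} take $m=r+1$, $n_j:=4^j$ and $e_j:=n_j^{-r}j^{-3}$. The series converges in $C^r$. The formula $F^t(u,\vartheta)=(u,\vartheta+tf(u))$ gives the sensitivity bound.

Put $T_j:=j^4n_j^r$. If $e_j/j\le|\delta|\le je_j$, then $1/T_j\le|\delta|\le\frac14$, so $t|\delta|\in[\frac14,\frac12]$ for some integer $t\le T_j$. At that time the two points of the circle are at distance at least $1$. Since $n_j^m/T_j=4^j/j^4\to\infty$, Lemma~\ref{lem:count} applies with $k=1$ and $\varepsilon_0=\frac15$, to each of the countably many sizes of RNN.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:input}}\label{app:input}
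Let $n$ be the hidden dimension and put $m:=n+1$. From any hidden state, the state reached after $m$ steps is a function of $u\in[0,1]^m$. It is affine on each of at most $2^{nm}$ convex polytopes covering the cube, one for each activation pattern. One polytope has volume at least $2^{-nm}$. Being a convex subset of the cube, it contains a Euclidean ball of a radius $\varrho>0$ that depends only on $n$.

Since $m>n$, the affine map is constant on some diameter of this ball. Along that diameter, $\sum_iu_i^2$ is a monic quadratic in arclength, so its range has length at least $\varrho^2$. Fix an integer $k\ge1$ with $1/(2k)\le\varrho^2$. From every hidden state there are then two words of length $m$ that reach the same hidden state, the first having a sum of squares larger by exactly $1/(2k)$. Concatenating $k$ such pairs gives equal hidden states and a phase difference of $\frac12$. \qed

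\end{document}
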